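\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tc}{T_{\mathrm{c}}}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}

\begin{document}

\title{\bf A Short Proof of the Instability Bound for Leader-following
Consensus over Jointly Connected Undirected Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider controllable linear agents on a jointly connected switching network
that has a dwell time and undirected links among the followers. Chen, Liu,
and Huang showed that a static feedback achieves leader-following exponential
consensus whenever the growth rate of the agents is below $-\ln\delta/\Tc$.
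Here $\Tc$ bounds the length of a connectivity window, and $\delta<1$ bounds
the norm of a product of projections over that window. This paper gives a
short, self-contained proof of their theorem under the same hypotheses. The
proof uses two Lyapunov equations. The first provides a gain whose overshoot
is polynomial in its decay rate, by Cramer's rule. The second provides
coordinates in which the consensus error contracts over every single window.
No estimate of graph eigenvalues is needed. The same argument proves the dual
theorem on distributed observers for an observable leader.
\end{abstract}

\section{Introduction}

Leader-following consensus asks a group of agents to track an autonomous
leader using only information from their neighbors. The task is harder when
the network may be disconnected at every instant and only its union over
bounded time windows is connected. If the agents are unstable, the errors of
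those cut off from the leader may grow, and communication within each window
has to make up for this growth.

Reference \cite{Jadbabaie2003} studied such jointly connected networks for
single integrators. References \cite{Ni2010} and \cite{SuHuang2012} treated
general linear agents without unstable modes. For the leaderless problem,
reference \cite{WangZhuFeng2019} admitted exponentially unstable agents by
comparing the closed loop with products of projections. Reference
\cite{ChenLiuHuang2026} carried this approach over to the leader-following
problem and obtained the result stated as Theorem~\ref{Theorem} below. In
related settings, references \cite{Koo2026} and \cite{Ong2022} separate the
agent dynamics from the coupling exactly, by working with couplings that
commute with the system matrix. No such structure is assumed here.

This paper gives a simpler proof of the theorem of \cite{ChenLiuHuang2026}.
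We keep the idea of \cite{ChenLiuHuang2026} and \cite{WangZhuFeng2019} that,
under high gain, each switching interval acts almost as a projection. The
argument around this idea is simplified in three ways.
\begin{enumerate}
\item Reference \cite{ChenLiuHuang2026} builds the gain from a finite-horizon
Gramian and imports its decay estimate from \cite{WangZhuFeng2019}. The
overshoot in that estimate is exponential in the decay rate, so the horizon
has to be tuned (see Remark~\ref{Remark-compare}). We use a one-parameter
gain whose overshoot is polynomial, and prove this in a few lines.
\item Reference \cite{ChenLiuHuang2026} obtains a contraction by grouping
windows into blocks and tracking powers of the overshoot constants across a
block. We use a norm adapted to the open-loop system. No overshoot constant
then enters the products, and one window suffices.
\item The eigenvalue estimates in \cite[Lemmas 2--4]{ChenLiuHuang2026} are
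not needed, because only finitely many graphs occur. For readers who want an
explicit constant, Remark~\ref{Remark-explicit} derives one in a paragraph.
\end{enumerate}

The tools are classical. The gain formula is due to Bass, see
\cite{Armstrong1975}, and its rational dependence on the parameter is known
from the theory of parametric Lyapunov equations \cite{ZhouDuanLin2008}. The
principle that fast decay overcomes overshoot within a dwell time is the
squashing lemma of \cite{PaitMorse1994}, with a polynomial estimate in
\cite{Cheng2004}. Using an infinite gain margin to handle all nonzero graph
eigenvalues at once is as in \cite{Tuna2008}. Our contribution is to combine
these tools into a short proof. Beyond elementary linear algebra, the only
result we quote is the textbook theorem on the Lyapunov equation.

Sections~\ref{Section-Problem} and~\ref{Section-Statement} state the problem
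and the theorem, and Section~\ref{Section-Proof} contains the proof.
Section~\ref{Section-Dual} treats the distributed observer.
Section~\ref{Section-Example} gives an example in which the bound is exact,
and Section~\ref{Section-Conclusions} closes the paper.

\medskip
\noindent\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm and
its induced matrix norm, $\otimes$ for the Kronecker product, and
$\lambda_{\max}(A)$ for the largest real part of an eigenvalue of $A$.
Symmetric matrices are compared in the positive semi-definite order, and
$X>0$ means that $X$ is symmetric and positive definite. An empty product of
matrices is the identity.

\section{Problem Formulation}\label{Section-Problem}

The leader and the $N$ followers obey
\begin{equation*}
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\ldots,N
\end{equation*}
with $A\in\RR^{n\times n}$ and $B\in\RR^{n\times m}$. They communicate over a
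graph $\bar\GG_{\sigma(t)}$ on the nodes $0,1,\ldots,N$, in which no edge
enters node $0$. The switching signal $\sigma$ takes finitely many values and
is constant on each interval $[t_j,t_{j+1})$, where $t_0=0$ and
\begin{equation*}
\tau_j:=t_{j+1}-t_j\ge\tau>0,\quad j=0,1,2,\ldots.
\end{equation*}
Put $a_{il}(t)=1$ if $\bar\GG_{\sigma(t)}$ has an edge from $l$ to $i\ne l$,
and $a_{il}(t)=0$ otherwise. The control law is
\begin{equation*}
u_i=K\sum_{l=0}^{N}a_{il}(t)(x_l-x_i),\quad i=1,\ldots,N.
\end{equation*}
Let $\HH_{\sigma(t)}\in\RR^{N\times N}$ have diagonal entries
$\sum_{l=0}^N a_{il}(t)$ and off-diagonal entries $-a_{il}(t)$. Stacking the
errors $x_i-x_0$ into $\bar x\in\RR^{Nn}$ gives
\begin{equation}\label{eq-error}
\dot{\bar x}=\left(I_N\otimes A-\HH_{\sigma(t)}\otimes BK\right)\bar x.
\end{equation}
The closed loop is linear with piecewise constant coefficients, so its
solutions exist for all $t\ge0$.

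\begin{Problem}\label{Problem}
Find $K\in\RR^{m\times n}$ such that every solution of \eqref{eq-error} tends
to zero exponentially.
\end{Problem}

The assumptions are those of \cite{ChenLiuHuang2026}.

\begin{Assumption}\label{Ass-controllable}
$(A,B)$ is controllable.
\end{Assumption}

\begin{Assumption}\label{Ass-undirected}
$a_{il}(t)=a_{li}(t)$ for all $i,l\ge1$ and $t\ge0$.
\end{Assumption}

\begin{Assumption}\label{Ass-connected}
There are $\Tc>0$ and indices $0=j_0<j_1<\cdots$ such that each \emph{window}
$[t_{j_k},t_{j_{k+1}})$ has length at most $\Tc$, and the union of the graphs
active in it contains a path from node $0$ to every other node.
\end{Assumption}

Note that a window consists of at most $\Tc/\tau$ switching intervals.

\section{Statement of Main Result}\label{Section-Statement}

Write $\HH_j=\HH_{\sigma(t_j)}$. For $v\in\RR^N$, with the convention
$v_0=0$, Assumption~\ref{Ass-undirected} gives $\HH_j=\HH_j^T$ and
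\begin{equation}\label{eq-form}
v^T\HH_jv=\sum_{\{i,l\}}(v_i-v_l)^2
\end{equation}
where the sum runs over the unordered pairs of nodes joined by an edge of
$\bar\GG_{\sigma(t_j)}$. Thus $\HH_j\ge0$. Let $P_j$ be the orthogonal
projection onto $\ker\HH_j$.

The next lemma is \cite[Lemma 1]{ChenLiuHuang2026}. We prove it by the usual
argument for products of projections, cf.\ \cite{Halperin1962}.

\begin{Lemma}\label{Lemma-delta}
Under Assumptions~\ref{Ass-undirected} and~\ref{Ass-connected}, there is
$\delta\in(0,1)$ with
\begin{equation}\label{eq-delta}
\left\|P_{j_{k+1}-1}\cdots P_{j_k}\right\|\le\delta,\quad k=0,1,2,\ldots.
\end{equation}
\end{Lemma}

\begin{Proof}
Suppose that one of these products preserves the length of a vector $v$. An
orthogonal projection strictly shortens every vector that it does not fix, so
each factor in turn fixes $v$. Hence $\HH_jv=0$ throughout the window. By
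\eqref{eq-form}, $v_i=v_l$ along every edge of the union graph, and so
$v_i=v_0=0$ for all $i$. Each product therefore has norm less than $1$. Only
finitely many products occur, since each has at most $\Tc/\tau$ factors drawn
from a finite set.
\end{Proof}

\begin{Theorem}[Chen, Liu, and Huang \cite{ChenLiuHuang2026}]\label{Theorem}
Let Assumptions~\ref{Ass-controllable} to~\ref{Ass-connected} hold, and let
$\delta\in(0,1)$ be any number satisfying \eqref{eq-delta}. Then
Problem~\ref{Problem} is solvable whenever
\begin{equation}\label{eq-condition}
\lambda_{\max}(A)<-\frac{\ln\delta}{\Tc}.
\end{equation}
\end{Theorem}

\section{Proof of Main Result}\label{Section-Proof}

\subsection{Solution of Linear Switched System \eqref{eq-error}}
\label{Subsection-Solution}

There are finitely many distinct matrices $\HH_j$, so their nonzero
eigenvalues have a common lower bound $\lambda_H>0$. Define
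\begin{equation*}
\Xi_j=e^{(I_N\otimes A-\HH_j\otimes BK)\tau_j},\qquad
\Psi_j=P_j\otimes e^{A\tau_j}
\end{equation*}
so that $\bar x(t_{j+1})=\Xi_j\bar x(t_j)$. Choose an orthogonal matrix $U$
with $U^T\HH_jU=\mathrm{diag}\{\lambda_1,\ldots,\lambda_N\}$. Conjugation by
$U\otimes I_n$ preserves norms and makes both $\Xi_j$ and $\Psi_j$ block
diagonal. Their $i$th blocks are as follows:
\begin{equation}\label{eq-blocks}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & \Xi_j & \Psi_j\\ \hline
\lambda_i=0 & e^{A\tau_j} & e^{A\tau_j}\\
\lambda_i\ge\lambda_H & e^{(A-\lambda_iBK)\tau_j} & 0
\end{array}
\end{equation}
We will control the second row by the choice of $K$, and the first row by the
choice of coordinates.

\subsection{Design of Feedback Gain Matrix $K$}

Both choices rest on the following standard facts.
\begin{itemize}
\item[(a)] If $M$ is Hurwitz and $(M,D)$ is controllable, then
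$MX+XM^T=-DD^T$ has exactly one solution $X\in\RR^{n\times n}$, and $X>0$
\cite[Chs.~5 and~6]{Chen1999}.
\item[(b)] If $X>0$ and $MX+XM^T\le2cX$ with $c\in\RR$, then
$\|X^{-1/2}e^{Mt}X^{1/2}\|\le e^{ct}$ for $t\ge0$. Indeed, $V=z^TX^{-1}z$
satisfies $\dot V\le2cV$ along $\dot z=Mz$.
\end{itemize}

Let $\alpha>\lambda_{\max}(-A)$. By Assumption~\ref{Ass-controllable} and
(a), applied with $M=-(A+\alpha I_n)$ and $D=B$, the equation
\begin{equation}\label{eq-Bass}
(A+\alpha I_n)W_\alpha+W_\alpha(A+\alpha I_n)^T=BB^T
\end{equation}
has a unique solution, and $W_\alpha>0$. Set
\begin{equation}\label{eq-K}
K_\alpha=\frac{1}{2\lambda_H}B^TW_\alpha^{-1}.
\end{equation}

\begin{Lemma}\label{Lemma-gain}
Under Assumption~\ref{Ass-controllable}, for any $\varepsilon>0$ and all
sufficiently large $\alpha$,
\begin{equation}\label{eq-small}
\left\|e^{(A-\lambda BK_\alpha)t}\right\|\le\varepsilon,\quad
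\forall\,\lambda\ge\lambda_H,\ \forall\,t\ge\tau.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $M=A-\lambda BK_\alpha$ with $\lambda\ge\lambda_H$. By \eqref{eq-Bass}
and \eqref{eq-K},
\begin{align*}
MW_\alpha+W_\alpha M^T
&=-2\alpha W_\alpha+\left(1-\lambda/\lambda_H\right)BB^T\\
&\le-2\alpha W_\alpha.
\end{align*}
Hence, for $\alpha>0$ and $t\ge\tau$, fact (b) gives
\begin{equation}\label{eq-overshoot}
\left\|e^{Mt}\right\|\le
\sqrt{\|W_\alpha\|\,\|W_\alpha^{-1}\|}\;e^{-\alpha\tau}.
\end{equation}
Now \eqref{eq-Bass} is a nonsingular system of $n^2$ linear equations for the
entries of $W_\alpha$, with coefficients affine in $\alpha$. By Cramer's
rule, the entries of $W_\alpha$, and therefore those of $W_\alpha^{-1}$, are
rational functions of $\alpha$. They grow at most polynomially as
$\alpha\to\infty$. So the right side of \eqref{eq-overshoot}, which involves
neither $\lambda$ nor $t$, tends to zero.
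\end{Proof}

\subsection{Proof of Theorem \ref{Theorem}}

{\bf Step 1: Constants and coordinates.} By \eqref{eq-condition}, there is
$\gamma>\max\{0,\lambda_{\max}(A)\}$ with $\delta e^{\gamma\Tc}<1$. Fix
$\varepsilon\in(0,1)$ so small that
\begin{equation*}
\rho:=\left(\delta+\varepsilon\,\Tc/\tau\right)e^{\gamma\Tc}<1.
\end{equation*}
Fact (a), applied with $M=A-\gamma I_n$ and $D=I_n$, gives $X>0$ with
$AX+XA^T\le2\gamma X$. Put $S=X^{-1/2}$. The change of coordinates
$x_i\mapsto Sx_i$ replaces $(A,B,K)$ by $(SAS^{-1},SB,KS^{-1})$ and affects
neither the hypotheses nor the conclusion. By (b), we may therefore assume
that
\begin{equation}\label{eq-open-loop}
\left\|e^{At}\right\|\le e^{\gamma t},\quad t\ge0.
\end{equation}
In these coordinates, take $K=K_\alpha$ satisfying \eqref{eq-small}.

{\bf Step 2: One window.} Since $\tau_j\ge\tau$ and
$\varepsilon<1<e^{\gamma\tau_j}$, inserting \eqref{eq-small} and
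\eqref{eq-open-loop} into \eqref{eq-blocks} gives
\begin{equation}\label{eq-three}
\|\Xi_j\|\le e^{\gamma\tau_j},\quad\|\Psi_j\|\le e^{\gamma\tau_j},\quad
\|\Xi_j-\Psi_j\|\le\varepsilon.
\end{equation}
Fix $k$, and put $p=j_k$, $q=j_{k+1}-1$, and
$s=\tau_p+\cdots+\tau_q\le\Tc$. Replacing the factors one at a time,
\begin{align*}
\Xi_q\cdots\Xi_p&=\Psi_q\cdots\Psi_p\\
&\quad+\sum_{j=p}^{q}\Xi_q\cdots\Xi_{j+1}\,(\Xi_j-\Psi_j)\,
\Psi_{j-1}\cdots\Psi_p.
\end{align*}
The first term equals $(P_q\cdots P_p)\otimes e^{As}$, so its norm is at most
$\delta e^{\gamma\Tc}$ by \eqref{eq-delta} and \eqref{eq-open-loop}. The sum
has at most $\Tc/\tau$ terms, each of norm at most
$\varepsilon e^{\gamma\Tc}$ by \eqref{eq-three}. Hence
\begin{equation*}
\|\bar x(t_{j_{k+1}})\|\le\rho\,\|\bar x(t_{j_k})\|,\quad k=0,1,2,\ldots.
\end{equation*}

{\bf Step 3: All times.} Let $c=\max_j\|I_N\otimes A-\HH_j\otimes BK\|$. If
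$t\in[t_{j_k},t_{j_{k+1}})$, then $t<(k+1)\Tc$, and so
\begin{equation*}
\|\bar x(t)\|\le e^{c\Tc}\rho^{k}\|\bar x(0)\|
\le e^{c\Tc}\rho^{\,t/\Tc-1}\|\bar x(0)\|.
\end{equation*}
This proves Theorem~\ref{Theorem}. \hfill$\Box$

\medskip
The following remarks are not used in the proof.

\begin{Remark}\label{Remark-compare}
The gain in \cite{ChenLiuHuang2026} depends on a rate $\alpha$ and a horizon
$t^*$, and its overshoot constant $C_0(t^*)$ is proportional to
$e^{\alpha t^*/2}$. Over a block of $\ell$ windows, the remainder bound in
\cite[Appendix B]{ChenLiuHuang2026} is therefore of order
$e^{\alpha(\nu t^*/2-\tau)}$, where $\nu=\lceil\Tc/\tau\rceil\ell$. This
tends to zero as $\alpha\to\infty$ only if $t^*<2\tau/\nu$. The restriction
is not stated there, but it can be imposed without affecting the theorem. The
proof above has neither $t^*$ nor $\ell$, and the bounds in \eqref{eq-three}
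do not depend on $\alpha$.
\end{Remark}

\begin{Remark}\label{Remark-explicit}
One may always take $\lambda_H=1/N^2$. To see this, let $\HH_jv=\lambda v$
with $\lambda>0$ and $\|v\|=1$. After a change of sign, $v_i\ge1/\sqrt N$ for
some $i$. Ignore edge directions. The component of node $i$ then contains a
node $l$ with $v_l\le0$: either it contains node $0$, or its indicator vector
lies in $\ker\HH_j$ and is orthogonal to $v$. Apply the Cauchy--Schwarz
inequality along a path from $i$ to $l$ with at most $N$ edges. By
\eqref{eq-form},
\begin{equation*}
1/N\le(v_i-v_l)^2\le N\,v^T\HH_jv=N\lambda.
\end{equation*}
Thus $K$ can be chosen from $A$, $B$, $N$, $\tau$, $\Tc$, and $\delta$ alone.
\end{Remark}

\begin{Remark}
The change of coordinates in Step 1 sends $W_\alpha$ to $SW_\alpha S^T$ and
$K_\alpha$ to $K_\alpha S^{-1}$. So, under the hypotheses of
Theorem~\ref{Theorem}, the gain \eqref{eq-K} computed in the original
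coordinates solves Problem~\ref{Problem} for all sufficiently large $\alpha$.
\end{Remark}

\section{Dual Problem}\label{Section-Dual}

Let the leader have the output $y_0=Cx_0$. The output-based distributed
observer considered in \cite{ChenLiuHuang2026} is
\begin{equation*}
\dot\eta_i=A\eta_i+LC\sum_{l=0}^{N}a_{il}(t)(\eta_l-\eta_i),\quad
i=1,\ldots,N
\end{equation*}
where $\eta_0=x_0$.

\begin{Problem}\label{Problem-dual}
Find $L$ such that, for all initial conditions, every error $\eta_i-x_0$
tends to zero exponentially.
\end{Problem}

\begin{Theorem}[Chen, Liu, and Huang \cite{ChenLiuHuang2026}]
Let $(C,A)$ be observable, let Assumptions~\ref{Ass-undirected}
and~\ref{Ass-connected} hold, and let $\delta\in(0,1)$ satisfy
\eqref{eq-delta}. Then Problem~\ref{Problem-dual} is solvable whenever
\eqref{eq-condition} holds.
\end{Theorem}

\begin{Proof}
The stacked errors satisfy \eqref{eq-error} with $LC$ in place of $BK$, and
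\eqref{eq-blocks} holds with the same replacement. Choose $\gamma$,
$\varepsilon$, and the coordinates as in Step 1. Apply Lemma~\ref{Lemma-gain}
to the controllable pair $(A^T,C^T)$ and set $L=K_\alpha^T$. Transposition
preserves norms, so \eqref{eq-small} holds with $LC$ in place of $BK_\alpha$.
Steps 2 and 3 now apply unchanged.
\end{Proof}

\section{Example}\label{Section-Example}

The following example shows that the right side of \eqref{eq-condition}
cannot be increased in general. Take two scalar followers, with $A=a$ and
$B=1$. In graph $1$, the only edge goes from the leader to follower $1$. In
graph $2$, the only link joins the two followers. Each window consists of
three intervals of length $\tau$ carrying the graphs $1,2,1$, so $\Tc=3\tau$
and
\begin{equation*}
\HH_0=\HH_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\HH_1=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\end{equation*}
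Then $P_2P_1P_0=\mathrm{diag}\{0,1/2\}$. Theorem~\ref{Theorem} with
$\delta=1/2$ shows that Problem~\ref{Problem} is solvable if
$a<(\ln2)/\Tc$.

Conversely, for any $K\in\RR$, the transition matrix of a window is
\begin{equation*}
e^{a\Tc}\,e^{-K\tau\HH_0}\,e^{-K\tau\HH_1}\,e^{-K\tau\HH_0}.
\end{equation*}
It is symmetric, and its $(2,2)$ entry is $e^{a\Tc}(1+e^{-2K\tau})/2$. If
$a\ge(\ln2)/\Tc$, this entry exceeds $1$, and hence so does an eigenvalue.
For this network, \eqref{eq-condition} is therefore necessary as well as
sufficient.

\section{Conclusions}\label{Section-Conclusions}

We have reproved the consensus and observer theorems of
\cite{ChenLiuHuang2026} under their original hypotheses. With the gain
\eqref{eq-K}, each switching interval acts, up to an error $\varepsilon$, as
a projection combined with the open-loop flow. In coordinates adapted to that
flow, each window then multiplies the norm of the error by at most
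$(\delta+\varepsilon\Tc/\tau)e^{\gamma\Tc}$, and condition
\eqref{eq-condition} allows this number to be made less than $1$.

\end{document}
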